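# The Complexity of SVM with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An indefinite similarity matrix can be used in an SVM by transforming its spectrum, or by learning a positive semi-definite proxy together with the classifier. Both approaches normally rely on eigendecomposition. We determine how many products with the similarity matrix they require, up to logarithmic factors in the count and the accuracy. For every continuous transformation $g$, the answer is the sum of two explicit quantities: the approximate degree of $\sqrt g$, and a constant measuring how fast $\sqrt g$ can grow relative to its own value. A deterministic multilevel method attains this bound, and no randomized algorithm does better. In particular, clipping or flipping the spectrum costs $\tilde\Theta(1/\varepsilon)$ products, against $\tilde\Theta(1/\sqrt\varepsilon)$ for an ordinary SVM. We then show that the proxy-kernel SVM of Luss and d'Aspremont has complexity $\tilde\Theta(\|K_0\|\min\{nC^2/\varepsilon,\sqrt{\rho/\varepsilon}\})$.

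## 1 Introduction

A support vector machine (SVM) with a positive semi-definite (PSD) kernel can be trained without factorizing the kernel matrix. Nesterov's method [14] reaches normalized accuracy $\varepsilon$ after $O(1/\sqrt\varepsilon)$ matrix-vector products, whatever the number of samples.

Many useful similarities, such as sequence alignment scores, give an indefinite matrix $K_0$. A common remedy is to apply a nonnegative function $g$ to the eigenvalues, as in the *clip* (or denoise), *flip*, *shift* and *diffusion* methods [9, 10, 22]. Luss and d'Aspremont [12] instead learn a PSD proxy for $K_0$ during training. Ying, Campbell and Girolami [23] proved that the resulting objective has a Lipschitz gradient, and obtained an accelerated method whose iteration count has the optimal order for smooth problems. However, each of its iterations uses an eigendecomposition. This leaves open what indefiniteness itself costs when work is measured, as for an ordinary SVM, in products with the given matrix.

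We answer this question for every continuous spectrum transformation and for the proxy-kernel formulation. The obvious approach evaluates a polynomial approximation of $g$ inside Nesterov's method, so the degree multiplies the iteration count. For clipping this takes $O(\varepsilon^{-3/2})$ products. We show that the optimal cost is, up to logarithms,

$$D(\sqrt\varepsilon)+\Lambda(\sqrt\varepsilon),$$

where $D$ is the approximate degree of $\sqrt g$ and $\Lambda$ is defined by comparing the values of $\sqrt g$ at two points. For clipping this is of order $1/\varepsilon$.

The main idea is to approximate $\sqrt g+\sqrt\varepsilon$ by a product of well-conditioned polynomials whose degrees double from one factor to the next. A saddle-point method can then use each factor half as often as the previous one, so that all factors cost the same. For the converse, we use the SVM constraints to isolate one block of the transformed kernel. This turns any training algorithm into a low-degree polynomial. The proxy-kernel problem reduces to a few Newton steps, each involving a different, data-dependent transformation, so it makes use of the full generality of the method.

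Section 2 defines the problems and the two quantities. Section 3 develops the multilevel method, and Section 4 proves its optimality. Section 5 treats the proxy-kernel SVM. Section 6 compares the results with earlier work.

## 2 Indefinite SVM and the Oracle Model

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The positive part of a symmetric matrix $X$ is $X_+$, and $e$ is a vector of ones. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of logarithms of the parameters.

Let $y\in\{\pm1\}^n$ be the labels, let $Y=\mathrm{diag}(y)$, and let $K_0$ be symmetric with a known bound $\|K_0\|\le\lambda$. Put

$$\mathcal Q=\{\alpha:\ y^\top\alpha=0,\ 0\le\alpha\le C\},\qquad R=C\sqrt n,\qquad A=YK_0Y/\lambda .$$

A *spectrum transformation* is a continuous function $g:[-1,1]\to[0,1]$ with maximum $1$. The dual SVM with kernel $K=\lambda g(K_0/\lambda)$ maximizes $e^\top\alpha-\frac12\alpha^\top YKY\alpha$ over $\mathcal Q$. Setting $x=\alpha/R$ and dividing by $-\lambda R^2$ gives

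$$\min_x\ F(x)=\tfrac12x^\top g(A)x+h(x), \tag{1}$$

where $h(x)=-e^\top x/(\lambda R)$ on $\mathcal Q/R$ and $h=+\infty$ elsewhere. The domain of $h$ lies in the unit ball.

An algorithm knows everything except $K_0$, which it accesses through adaptively chosen products $K_0u$ in exact arithmetic. Let $N_g(\varepsilon)$ be the least number of products with which a possibly randomized algorithm finds an $\varepsilon$-minimizer of (1), with probability at least $2/3$, on every instance of every size.

On $[-1,1]$ we use the distance $d(s,s')=|\arccos s-\arccos s'|$. Let $E_k(u)$ be the error of best uniform approximation of $u$ by polynomials of degree at most $k$. For $\delta>0$, define

$$D(\delta)=\min\{k:\ E_k(\sqrt g)\le\delta\},$$

and let $\Lambda(\delta)$ be the least $\Lambda\ge0$ such that

$$\sqrt{g(s')}\le\big(2+\Lambda\, d(s,s')\big)\big(\sqrt{g(s)}+\delta\big)\qquad\text{for all }s,s'. \tag{2}$$

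We use the following classical facts [5], with Lipschitz and Hölder conditions taken with respect to $d$.

- *Jackson's theorem.* If $u$ is $L$-Lipschitz, then $E_k(u)\le\pi L/(2k+2)$. If $u$ is $\nu$-Hölder with constant $L$, then $E_k(u)=O(L(k+1)^{-\nu})$.
- *Bernstein's converse.* If $E_k(u)=O(k^{-\nu})$ with $0<\nu<1$, then $u$ is $\nu$-Hölder.
- *Bernstein's inequality.* A polynomial $p$ of degree $k$ is $k\max|p|$-Lipschitz.

## 3 A Multilevel Method for Spectrum Transformations

### 3.1 Factorization into Levels

Call a positive continuous function $\omega$ on $[-1,1]$ *$\Lambda$-tempered* if $\omega(s')\le(3+\Lambda d(s,s'))\,\omega(s)$ for all $s,s'$. In that case $1/\omega$ is also $\Lambda$-tempered.

**Lemma 1.** *Let $\omega$ be $\Lambda$-tempered with maximum $1$. Put $m=\lceil\log_2(\Lambda+2)\rceil$ and $\kappa=\exp(6)$. There are polynomials $w_1,\dots,w_m$ with $\deg w_j=O(2^j\log(m+1))$ such that $W_0=1$, $W_j=w_1\cdots w_j$ and $W=W_m$ satisfy, on $[-1,1]$,*

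$$0<w_j\le\kappa,\qquad \kappa^{-1}2^{j-m}\le W/W_j\le\kappa,\qquad \kappa^{-1}\le W/\omega\le\kappa. \tag{3}$$

*Proof.* For $0\le j\le m$, consider the Peetre-type maximal function

$$\omega_j(s)=\max_{s'}\frac{\omega(s')}{1+2^jd(s,s')}.$$

It satisfies $(1+\pi)^{-1}\le\omega_0\le1$ and $\omega_{j-1}/2\le\omega_j\le\omega_{j-1}$. Since $\omega$ is tempered, we also have $\omega\le\omega_m\le3\omega$.

The function $\log\omega_j$ is a maximum of $2^j$-Lipschitz functions. Jackson's theorem therefore gives a polynomial $\ell_j$ of degree at most $2^j$ with $|\ell_j-\log\omega_j|\le2$. We may take $\ell_0=0$.

Since $|\ell_j-\ell_{j-1}|\le5$, truncating the exponential series of $\ell_j-\ell_{j-1}$ after $O(\log(m+1))$ terms gives a positive polynomial $w_j$ with $|\log w_j-\ell_j+\ell_{j-1}|\le1/m$. Hence $|\log W_j-\log\omega_j|\le3$ for all $j$, and (3) follows. $\square$

### 3.2 The Multilevel Iteration

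In this subsection $w_j$ and $W_j$ also denote the matrices $w_j(A)$ and $W_j(A)$, and $h$ is any known closed proper convex function. We first minimize $F_W(x)=\frac12\|Wx\|^2+h(x)$. Introduce variables $x_0,\dots,x_m$ with constraints $x_j=w_jx_{j-1}$ and multipliers $\mu_j$. The Lagrangian is

$$\mathcal L(x,\mu)=\mathcal L_0(x,\mu)+\sum_{j=1}^m\langle\mu_j,w_jx_{j-1}\rangle,\qquad \mathcal L_0=h(x_0)+\tfrac12\|x_m\|^2-\sum_{j=1}^m\langle\mu_j,x_j\rangle .$$

For level $j$, set

$$z_j=(x_{j-1},\mu_j),\quad a_j=2^{j-m},\quad M_j=\kappa\,\mathrm{diag}(a_jI,a_j^{-1}I),\quad B_j(\xi,\eta)=(w_j\eta,-w_j\xi).$$

The operator $B_j$ is skew-symmetric. By (3), $M_j^{-1}B_j$ is nonexpansive in the norm $\|\cdot\|_{M_j}$.

Each level stores an anchor $u_j=(\xi_j,\eta_j)$ together with $B_ju_j$. One step computes the saddle point of

$$\mathcal L_0(x,\mu)+\sum_j\Big[\langle w_j\eta_j,x_{j-1}\rangle+\langle\mu_j,w_j\xi_j\rangle+\frac{\kappa a_j}2\|x_{j-1}-\xi_j\|^2-\frac\kappa{2a_j}\|\mu_j-\eta_j\|^2\Big]. \tag{4}$$

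This needs no product with $A$. It splits into one proximal step for $h$ and one $2\times2$ linear system for each pair $(x_j,\mu_j)$. The method is given in Table 1.

| **Multilevel Method** |
|---|
| 1. Given $x^{\rm in}\in\mathrm{dom}\,h$, set $J=\lceil14\kappa^3m\rceil$ and $u_j=(W_{j-1}x^{\rm in},\ w_{j+1}\cdots w_mWx^{\rm in})$. Run steps 2 and 3 for $t=1,\dots,2^mJ$. |
| 2. Compute the saddle point $(x^t,\mu^t)$ of (4). |
| 3. For each $j$ such that $2^j$ divides $t$, let $\bar u_j$ be the mean of the last $2^j$ values of $z_j^t$, and set $u_j\leftarrow\bar u_j-M_j^{-1}B_j(\bar u_j-u_j)$. |
| 4. Return the mean $\bar x_0$ of all the $x_0^t$. |

Table 1: Pseudo-code of the multilevel method

**Lemma 2.** *The multilevel method uses $O((\Lambda+2)\log^3(\Lambda+2))$ products, and*

$$F_W(\bar x_0)-\min F_W\le\tfrac12\big(F_W(x^{\rm in})-\min F_W\big).$$

*Proof.* Level $j$ applies $w_j$ a total of $O(2^{m-j}J)$ times. All levels together therefore use $O(2^mm^2\log(m+1))$ products.

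The optimality conditions of (4) give, for every $(x,\mu)$,

$$\mathcal L_0(x^t,\mu)-\mathcal L_0(x,\mu^t)+\sum_j\langle B_ju_j+M_j(z_j^t-u_j),\,z_j^t-z_j\rangle\le0. \tag{5}$$

Fix a level, drop its index, and consider a period during which its anchor is $u$. Let $u^+$ be the next anchor. The summand in (5) is convex in $z^t$, so its mean over the period is at least

$$\langle Bu+M(\bar u-u),\bar u-z\rangle=-\langle B\bar u,z\rangle+\langle M(u^+-u),\bar u-z\rangle .$$

Twice the last term equals

$$\|u^+-z\|_M^2-\|u-z\|_M^2+\|u-\bar u\|_M^2-\|u^+-\bar u\|_M^2 .$$

The last two terms have a nonnegative sum, because $M^{-1}B$ is nonexpansive. The first two telescope over the $J/a_j$ periods of level $j$. Averaging (5) over $t$ and using convexity, we obtain

$$\mathcal L(\bar x,\mu)-\mathcal L(x,\bar\mu)\le\sum_j\frac{a_j}{2J}\|u_j^{\rm in}-z_j\|_{M_j}^2, \tag{6}$$

where $(\bar x,\bar\mu)$ is the mean iterate and $u_j^{\rm in}$ is the initial anchor.

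Let $x^*$ minimize $F_W$, and choose $x_j=W_jx^*$ and $\mu_j=W_j^{-1}W^2\bar x_0$. Then $\mathcal L(x,\bar\mu)=F_W(x^*)$. The sum in $\mathcal L(\bar x,\mu)$ telescopes, which gives

$$\mathcal L(\bar x,\mu)=F_W(\bar x_0)+\tfrac12\|\bar x_m-W\bar x_0\|^2 .$$

Let $\Delta_0$ and $\Delta$ be the optimality gaps of $x^{\rm in}$ and $\bar x_0$. By (3), $a_jW_{j-1}\le2\kappa W$ and $W^2/W_j\le\kappa W$. Using these bounds in (6), and then the inequality $\|W(x-x^*)\|^2\le2(F_W(x)-F_W(x^*))$, we get

$$\Delta\le\frac{\kappa^3m}{2J}\Big(4\|W(x^{\rm in}-x^*)\|^2+\|W(x^{\rm in}-\bar x_0)\|^2\Big)\le\frac{6\Delta_0+2\Delta}{14}.$$

Hence $\Delta\le\Delta_0/2$. $\square$

The factorization is accurate only up to a constant factor. This suffices if we use it as a preconditioner.

**Lemma 3.** *Let $\omega$ be $\Lambda$-tempered, and let $G$ be a polynomial with $\omega^2/5\le G\le5\omega^2$ on $[-1,1]$. Starting from any point of $\mathrm{dom}\,h$, the optimality gap of $F_G(x)=\frac12x^\top G(A)x+h(x)$ can be halved with $O(\deg G+(\Lambda+2)\log^3(\Lambda+2))$ products.*

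*Proof.* Rescale so that $\max\omega=1$. Then $c_1W^2\le G\le c_2W^2$ for absolute constants $c_1,c_2>0$. At the current point $x$, form the model

$$q(u)=\tfrac12x^\top G(A)x+\langle G(A)x,u\rangle+\tfrac{c_2}2\|Wu\|^2+h(x+u).$$

It satisfies $q(u)\ge F_G(x+u)$, with equality at $u=0$. Let $x^*$ minimize $F_G$ and put $\theta=c_1/c_2$. Convexity of $h$ gives

$$q(\theta(x^*-x))\le F_G(x)-\theta\big(F_G(x)-F_G(x^*)\big).$$

Applying Lemma 2 to $q/c_2$ from $u=0$ therefore multiplies the gap of $F_G$ by at most $1-\theta/2$. A constant number of repetitions halves it. $\square$

**Theorem 1.** *Let $g$ be any spectrum transformation, let $0<\varepsilon\le1/2$, and put $D=D(\sqrt\varepsilon)$ and $\Lambda=\Lambda(\sqrt\varepsilon)$. Then*

$$N_g(18\varepsilon)=O\Big(\big[D+(\Lambda+2)\log^3(\Lambda+2)\big]\log\frac1\varepsilon\Big).$$

*The algorithm is deterministic, and it works for every closed proper convex $h$ whose domain lies in the unit ball.*

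*Proof.* Put $\delta=\sqrt\varepsilon$. By (2), $\omega=\sqrt g+\delta$ is $\Lambda$-tempered. Choose $p$ of degree at most $D$ with $|p-\sqrt g|\le\delta$, and set $G=p^2+\delta^2$. Then

$$\omega^2/5\le G\le2\omega^2,\qquad |G-g|\le2\delta\omega .$$

The minimizer of $h+\frac12\|\cdot\|^2$ has gap $O(1)$ for $F_G$. Starting there, $O(\log(1/\varepsilon))$ applications of Lemma 3 give an $\varepsilon$-minimizer $\hat x$ of $F_G$.

Let $\tilde x$ be the exact minimizer of $F_G$. For any feasible $x$, put $r=\|\omega(A)(x-\tilde x)\|$. Strong convexity gives $F_G(x)-F_G(\tilde x)\ge r^2/10$ and $\|\omega(A)(\hat x-\tilde x)\|\le\sqrt{10\varepsilon}$. Consequently,

$$\begin{aligned}F(\hat x)-F(x)&=F_G(\hat x)-F_G(x)+\tfrac12(\hat x-x)^\top(g-G)(A)(\hat x+x)\\&\le\varepsilon-r^2/10+2\delta\big(r+\sqrt{10\varepsilon}\big)\le18\varepsilon .\qquad\square\end{aligned}$$

## 4 Optimality of the Multilevel Method

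Throughout this section $0<\varepsilon\le1/2$.

### 4.1 From Algorithms to Polynomials

We begin with the Krylov simulation argument of [6], in the form used in [18, Lemma 4]. In $\mathbb R^k$, write $\bar e=e/\sqrt k$.

**Lemma 4.** *Fix a symmetric $k\times k$ matrix $\Sigma$ and a unit vector $b$. Let $O$ be a uniformly random orthogonal matrix subject to $Ob=\bar e$. Suppose an algorithm makes $M$ products with $O\Sigma O^\top$ and returns $x$. Then, on a suitable probability space, there are independent standard Gaussian vectors $\xi_0,\dots,\xi_M$ with*

$$O^\top x\in\mathrm{span}\{\Sigma^jb:\ j\le M\}+\mathrm{span}\{\Sigma^j\xi_i:\ i,j\le M\}.$$

*Proof.* Reveal $O$ on a growing subspace $L$, starting with $L=\mathrm{span}\{b\}$. Given the past, $O$ is uniform among the orthogonal maps extending the revealed part.

Consider a new query $u$. If its component orthogonal to $OL$ is nonzero, $O^\top$ sends it to a uniformly random direction in $L^\perp$. Generate this direction by projecting a fresh Gaussian vector onto $L^\perp$, and add it to $L$. Then add $\Sigma O^\top u$ to $L$ and reveal its image, which is the answer to the query. Treat the output as a final query that receives no answer. The claim follows by induction. $\square$

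We next show that a constrained quadratic program cannot be solved without approximating a reciprocal. Let

$$\mathcal X_k=\{x\in\mathbb R^k:\ \bar e^\top x=1,\ 0\le x\le2/\sqrt k\}.$$

**Lemma 5.** *Let $\Gamma:[-1,1]\to(0,1]$ be continuous. Suppose that, for all large $k$ and all symmetric $S$ with $\|S\|\le1$, an algorithm using $M$ products with $S$ finds a $24\varepsilon$-minimizer of $x^\top\Gamma(S)x$ on $\mathcal X_k$ with probability at least $2/3$. Then some polynomial $p$ of degree at most $M$ satisfies*

$$\Gamma(1-p\Gamma)^2=O(\varepsilon\log(1/\varepsilon))\quad\text{on }[-1,1],$$

*with an absolute implied constant.*

*Proof.* Let $\mathcal E=\min_{\deg p\le M}\max_s\sqrt\Gamma\,|1-p\Gamma|$. By the dual characterization of best uniform approximation [5], there are points $s_1,\dots,s_r$, signs, and weights $u_i^2$ summing to one, for which the signed weighted sum of the values of $\sqrt\Gamma(1-p\Gamma)$ equals $\mathcal E$ for every such $p$. The Cauchy–Schwarz inequality gives

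$$\sum_{i=1}^r u_i^2\,\Gamma(s_i)\big(1-p(s_i)\Gamma(s_i)\big)^2\ge\mathcal E^2\qquad(\deg p\le M). \tag{7}$$

*The instance.* Let $s_0$ maximize $\Gamma$. Take $\Sigma=\bigoplus_{i=0}^r s_iI_\ell$ and $k=(r+1)\ell$, and let $b_i$ be a unit vector in block $i$. For $0<\sigma\le1/4$, put

$$z=b_0+\sigma\sum_{i\ge1}u_ib_i,\qquad b=\frac{\Gamma(\Sigma)z}{\|\Gamma(\Sigma)z\|},\qquad z^\circ=\frac z{b^\top z}.$$

Both $z$ and $b$ lie within $\sigma$ of $b_0$. Hence $b^\top z\in[1/2,3/2]$, and $z^\circ-b$ is orthogonal to $b$ with norm at most $4\sigma$. Let $S=O\Sigma O^\top$ as in Lemma 4. Since $\Gamma(\Sigma)z^\circ$ is parallel to $b$, on the hyperplane $\bar e^\top x=1$ we have

$$x^\top\Gamma(S)x=\text{const}+\|O^\top x-z^\circ\|^2_{\Gamma(\Sigma)}. \tag{8}$$

*The box constraints.* The vector $Oz^\circ-\bar e$ is uniform on a sphere in $\bar e^\perp$ of radius at most $4\sigma$. Its coordinates are therefore subgaussian with parameter $O(\sigma/\sqrt k)$. Truncate them at $\pm1/(2\sqrt k)$, subtract their mean, and add $\bar e$. This gives a point of $\mathcal X_k$ whose expected squared distance from $Oz^\circ$ is $O(\exp(-c/\sigma^2))$, for an absolute $c>0$.

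We can thus choose $\sigma$ with $\sigma^{-2}=O(\log(1/\varepsilon))$ so that this squared distance is at most $\varepsilon$ with probability $0.9$. By (8), with probability greater than $1/2$ the output $x$ satisfies

$$\|O^\top x-z^\circ\|^2_{\Gamma(\Sigma)}\le25\varepsilon. \tag{9}$$

*The polynomial.* Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{b_0,\dots,b_r\}$. It commutes with $\Sigma$. By Lemma 4, $O^\top x=p(\Sigma)b+\chi$, where $\deg p\le M$ and each block of $\chi$ lies in the span of $M+1$ Gaussian vectors in $\mathbb R^\ell$.

As $\ell\to\infty$, these spans become orthogonal to the $b_i$ in probability. Since $\|(I-\Pi)\chi\|\le\|x\|\le2$, it follows that $\Pi\chi\to0$ in probability. For $i\ge1$, the $b_i$-coordinate of $z^\circ-p(\Sigma)b$ is

$$\frac{\sigma u_i}{b^\top z}\big(1-\tilde p(s_i)\Gamma(s_i)\big),$$

where $\tilde p$ is a scalar multiple of $p$. Projecting (9) by $\Pi$ and using (7) gives $\frac49\sigma^2\mathcal E^2\le25\varepsilon$. $\square$

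The SVM constraints allow us to apply this lemma to many functions other than $g$.

**Lemma 6.** *Fix $\lambda,R>0$. Suppose that $N$ products suffice to solve (1) to accuracy $\varepsilon$ on all SVM instances with these parameters. Let $P(s)$ be a symmetric $2\times2$ matrix polynomial of degree at most $3$, with $\|P(s)\|\le1$ on $[-1,1]$, and let $\gamma(s)=[g(P(s))]_{11}$. Then*

$$E_{9N}\Big(\frac\tau{\tau+\gamma}\Big)\le\frac\eta{\sqrt\tau}\quad\text{for all }0<\tau\le1,\qquad\text{where }\eta=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big). \tag{10}$$

*Proof.* Choose $s^*$ with $g(s^*)=1$, and an orthogonal $3\times3$ matrix $U$ with first column $(1,0,\sqrt\tau)/\sqrt{1+\tau}$. Put

$$\hat P(s)=U^\top(P(s)\oplus s^*)U,\qquad \Gamma=\frac{\gamma+\tau}{1+\tau}.$$

Let $S$ be a symmetric $k\times k$ matrix with $\|S\|\le1$. Diagonalizing $S$ shows that the block matrix $\hat P(S)$ has norm at most one, and that the leading $k\times k$ block of $g(\hat P(S))$ is $\Gamma(S)$.

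Take $n=9k$ samples, of which $6k$ are positive and $3k$ are negative, and write $x=(x_+,x_-)$. Let $V_+:\mathbb R^k\to\mathbb R^{6k}$ repeat each coordinate six times and divide by $\sqrt6$. Let $V_-:\mathbb R^{2k}\to\mathbb R^{3k}$ be an isometry into $e^\perp$. Set

$$V=V_+\oplus V_-,\qquad A=V\hat P(S)V^\top,\qquad K_0=\lambda YAY,\qquad C=R/\sqrt n.$$

One product with $K_0$ can be simulated by nine products with $S$.

We first move the output to the face of the feasible set on which $x_-=e/\sqrt n$. Let $x$ be an $\varepsilon$-minimizer, and put $\Delta=e^\top(e/\sqrt n-x_-)$. On the feasible set, $h(x)=-2e^\top x_-/(\lambda R)$ and the quadratic term lies in $[0,1/2]$. Hence $2\Delta\le\lambda R$.

Raise $x_-$ to $e/\sqrt n$, and raise coordinates of $x_+$ within the box by the same total amount. The squared length of this move is at most $2\Delta/\sqrt n$, which is at most $\varepsilon^2$ for large $k$. The quadratic term is $1$-Lipschitz on the unit ball and $h$ does not increase. The new point is therefore a $2\varepsilon$-minimizer.

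On this face, $z=\sqrt6\,V_+^\top x_+$ belongs to $\mathcal X_k$, and

$$F(x)=\text{const}+\tfrac1{12}z^\top\Gamma(S)z+\tfrac12g(0)\|x_+-V_+V_+^\top x_+\|^2 .$$

Every $z\in\mathcal X_k$ arises from the feasible choice $x_+=V_+z/\sqrt6$, for which the last term vanishes. The hypothesis of Lemma 5 thus holds with $M=9N$.

We obtain a polynomial $p$ with $|p-1/\Gamma|=O(\tau^{-3/2}\sqrt{\varepsilon\log(1/\varepsilon)})$. Multiplying by $\tau/(1+\tau)$ proves (10). $\square$

### 4.2 The Lower Bound

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every spectrum transformation $g$, with $N=N_g(\varepsilon)$ and $\delta=c_0\sqrt\varepsilon\log^{3/2}(1/\varepsilon)$,*

$$\Lambda(\delta)=O(N+1),\qquad D(\delta)=O(N\log(1/\varepsilon)).$$

*The same holds if $N$ is the complexity of the instances with any prescribed $\lambda$ and $R$.*

*Proof.* Choose $c_0$ large enough that $\eta\le\delta/10$ in (10). We may assume $\delta<1$, since otherwise both quantities vanish.

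*The bound on $\Lambda$.* Suppose $2\le\Lambda'<\Lambda(\delta)$. There are points $a\ne b$ such that

$$\sqrt{g(b)}>(2+\Lambda'd(a,b))\sqrt\tau,\qquad\text{where }\tau=\big(\sqrt{g(a)}+\delta\big)^2.$$

In particular $\tau<1/4$. Define an angle $\vartheta$ by $\sin\vartheta=2\sqrt{\tau/g(b)}$, so that $d(a,b)\sin\vartheta\le2/\Lambda'$. Let

$$X_0=\mathrm{diag}\big(\sin(\tfrac13\arcsin a),\ \sin(\tfrac13\arcsin b)\big),$$

and let $X_1$ be $X_0$ conjugated by the rotation through $\vartheta$. Then $\|X_0\|\le1/2$ and

$$0<s_1:=2\|X_1-X_0\|\le\tfrac23\,d(a,b)\sin\vartheta\le\frac4{3\Lambda'}<1 .$$

The matrix $X(s)=X_0+(s/s_1)(X_1-X_0)$ has norm at most one on $[-1,1]$. By the triple-angle formula, the same is true of $P=3X-4X^3$. Moreover $P(0)=\mathrm{diag}(a,b)$, and $P(s_1)$ is this matrix conjugated by the rotation. Therefore

$$\gamma(0)=g(a)\le\tau,\qquad \gamma(s_1)\ge g(b)\sin^2\vartheta=4\tau .$$

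So $\tau/(\tau+\gamma)$ is at least $1/2$ at $0$ and at most $1/5$ at $s_1$. By (10), it is within $1/10$ of a polynomial of degree at most $9N$. That polynomial is bounded by $1.1$ and changes by at least $1/10$ between these two points. Bernstein's inequality gives $1/10\le10N\arcsin s_1$, and hence $\Lambda'=O(N)$.

*The bound on $D$.* Take $P(s)=sI$, so that $\gamma=g$, and use the identity

$$\sqrt g=\frac1\pi\int_0^\infty\frac g{g+\tau}\,\frac{d\tau}{\sqrt\tau}.$$

The range $\tau<\varepsilon$ contributes at most $\sqrt\varepsilon$. Since $E_{9N}$ is a continuous seminorm, (10) shows that the contribution of $\varepsilon\le\tau\le1$ is within $\eta\log(1/\varepsilon)$ of a polynomial of degree at most $9N$.

For $\tau>1$, put $q=g/(1+g)\in[0,1/2]$. Then

$$\frac g{g+\tau}=\sum_{i\ge1}\frac{(\tau-1)^{i-1}}{\tau^i}\,q^i .$$

This range therefore contributes a power series in $q$ with coefficients in $[0,1]$. By (10) with $\tau=1$, the function $q$ is within $\eta\le1/10$ of a polynomial of degree at most $9N$. Substituting that polynomial and keeping $O(\log(1/\varepsilon))$ terms gives error $O(\eta)$. The three errors sum to at most $\delta$ when $c_0$ is large enough. $\square$

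Theorems 1 and 2 characterize $N_g$ up to logarithmic factors in the count and the accuracy. The characterization is easy to evaluate.

**Corollary 1.** *The complexities in Table 2 hold as $\varepsilon\to0$. More generally, suppose that $g$ has a zero, and that the supremum $\nu\le1$ of the Hölder exponents of $\sqrt g$ with respect to $d$ is positive. Then*

$$\limsup_{\varepsilon\to0}\frac{\log N_g(\varepsilon)}{\log(1/\varepsilon)}=\frac1{2\nu}.$$

| Transformation | $g(s)$ | $N_g(\varepsilon)$ |
|---|---|---|
| shift (an ordinary SVM) | $(1+s)/2$ | $\tilde\Theta(1/\sqrt\varepsilon)$ |
| clip | $\max(s,0)$ | $\tilde\Theta(1/\varepsilon)$ |
| flip | $\lvert s\rvert$ | $\tilde\Theta(1/\varepsilon)$ |
| diffusion, $\beta\ge\log(1/\varepsilon)$ | $\exp(\beta(s-1))$ | $\tilde\Theta(\sqrt{\beta/\varepsilon})$ |

Table 2: Optimal number of products for the standard transformations

*Proof.* Suppose $\sqrt g$ is $\nu'$-Hölder with constant $L$. Jackson's theorem and the inequality $Ld^{\nu'}\le\delta(1+(L/\delta)^{1/\nu'}d)$ give

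$$D(\delta)+\Lambda(\delta)=O\big((L/\delta)^{1/\nu'}\big).$$

This proves all the upper bounds. For the table, take $(\nu',L)=(1,1)$ for shift, $(1/2,1)$ for clip and flip, and $(1,\sqrt\beta)$ for diffusion.

For the lower bounds, we test (2) with small $\delta$ and apply Theorem 2.

- A zero and a maximizer of $g$ give $\Lambda(\delta)=\Omega(1/\delta)$. This covers shift and the case $\nu=1$.
- For clip and flip, $s=0$ and $s'=9\delta^2$ give $\Lambda(\delta)=\Omega(\delta^{-2})$.
- For diffusion, $s'=1$ and $\sqrt{g(s)}=\delta$ give $\Lambda(\delta)=\Omega(\delta^{-1}\sqrt{\beta/\log(1/\delta)})$.

Finally, let $\nu<1$. A smaller limit superior would give $D(\delta)=O(\delta^{-1/\nu'})$ for some $\nu<\nu'<1$. By Bernstein's converse, $\sqrt g$ would then be $\nu'$-Hölder, a contradiction. $\square$

## 5 Learning the Proxy Kernel

The formulation of [12, 23] maximizes over $\mathcal Q$ the function

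$$f(\alpha)=\min_{K\succeq0}\Big\{e^\top\alpha-\tfrac12\alpha^\top YKY\alpha+\rho\|K-K_0\|_F^2\Big\}.$$

Completing the square gives

$$f(\alpha)=e^\top\alpha+\rho\|K_0\|_F^2-\rho\big\|\big(K_0+Y\alpha\alpha^\top Y/(4\rho)\big)_+\big\|_F^2. \tag{11}$$

For $t\ge0$, let $k_t(s)=(s+\sqrt{s^2+4t^2})/2$, a standard smoothing of the positive part [3]. Let $\psi_t$ be an antiderivative of $k_t$, and define

$$\phi_t(v)=\mathrm{Tr}\,\psi_t(A+vv^\top)-\mathrm{Tr}\,\psi_t(A).$$

With $v=\alpha/(2\sqrt{\rho\lambda})$, equation (11) becomes

$$-f=\text{const}+2\rho\lambda^2(\phi_0+h).$$

In this section, $h$ is a known linear function on a polytope inside the ball of radius $r=R/(2\sqrt{\rho\lambda})$, and is $+\infty$ elsewhere. The next three lemmas assume $\|v\|\le r$ and $0<t\le1+r^2$.

Since $s=k_t(s)-t^2/k_t(s)$, the divided differences of $k_t$ are

$$\frac{k_t(s)-k_t(s')}{s-s'}=\frac{k_t(s)k_t(s')}{k_t(s)k_t(s')+t^2}. \tag{12}$$

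**Lemma 7.** *(a) We have $0\le\phi_t(v)-\phi_0(v)\le2t^2\big(1+\log\frac{1+r^2}t\big)$.*

*(b) The function $\phi_t$ is convex, and $H=\nabla^2\phi_t(v)\succeq2k_t(-1)I$. For any $u$, put $a=\|u\|_H$. The remainder $\phi_t(v+u)-\phi_t(v)-\langle\nabla\phi_t(v),u\rangle$ is at least $t(a-t)/6$. It is at most $a^2$ when $a\le t/12$.*

*Proof.* (a) Put $X=A+vv^\top$. By interlacing, the intervals $[\lambda_i(A),\lambda_i(X)]$ between corresponding eigenvalues have disjoint interiors and lie in $[-1,1+r^2]$. The value $\phi_t(v)$ is the integral of $k_t$ over their union. It remains to integrate the inequality $0\le k_t(s)-k_0(s)\le\min(t,t^2/|s|)$.

(b) Up to an additive constant, $\Psi(X)=\mathrm{Tr}\,\psi_t(X)$ equals

$$\max_{K\succ0}\big\{\mathrm{Tr}(KX)-\tfrac12\|K\|_F^2+t^2\log\det K\big\},$$

with maximizer $K=k_t(X)$. The function $\|K\|_F^2/(2t^2)-\log\det K$ is self-concordant, and so is its Legendre transform [15, Chapter 2]. For $\Psi$ this means $|\Psi'''[E,E,E]|\le(2/t)\Psi''[E,E]^{3/2}$.

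Put $E=vu^\top+uv^\top$ and $Q=2uu^\top$. The derivatives of $\phi_t$ along $u$ are

$$\phi''=\Psi''[E,E]+\mathrm{Tr}(KQ),\qquad \phi'''=\Psi'''[E,E,E]+3\Psi''[E,Q].$$

The first formula proves convexity and the bound on $H$.

In an eigenbasis of $X$, the form $\Psi''$ weights the squared entries by the divided differences (12); see [2, Chapter V]. Since $Q$ has rank one,

$$\Psi''[Q,Q]\le t^{-2}\,\mathrm{Tr}(KQKQ)=t^{-2}(\mathrm{Tr}\,KQ)^2.$$

By Cauchy–Schwarz, $|\phi'''|\le(5/t)(\phi'')^{3/2}$ at every point. Thus $(\phi'')^{-1/2}$ is $(3/t)$-Lipschitz along the line $v+\theta u$, and

$$\frac{a^2}{(1+3\theta a/t)^2}\le\phi''(\theta)\le\frac{a^2}{(1-3\theta a/t)^2},$$

where the upper bound requires $3\theta a<t$. The remainder equals $\int_0^1(1-\theta)\phi''(\theta)\,d\theta$, which gives the stated upper bound. Restricting the integral to $[0,1/2]$ gives at least $ta^2/(6(t+a))\ge t(a-t)/6$. $\square$

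The Hessian is a tempered spectrum transformation of $A$, plus a term that can be recovered from a single Krylov space.

**Lemma 8.** *Let $0<\zeta<1/2$. With $\tilde O(1+1/t)$ products one can compute:*

- *a vector within $\zeta$ of $\nabla\phi_t(v)$;*
- *a positive polynomial $G$ on $[-1,1]$, of degree $\tilde O(1+1/t)$, such that $\sqrt G$ is $(1/t)$-tempered;*
- *explicit matrices $V$, $U=G(A)V$ and $Z=Z^\top$ with $\|\nabla^2\phi_t(v)-G(A)-UZU^\top\|\le\zeta$.*

*The hidden factors are powers of $\log(r+1/t+1/\zeta)$.*

*Proof.* Let $\mathcal C$ be the positively oriented rectangle with corners $\pm(1+r^2+t)\pm it$. The function $k_t$ is analytic on and inside $\mathcal C$. The contour encloses the spectra of $A$ and $X=A+vv^\top$ at distance at least $t$. Put

$$b(z)=(z-A)^{-1}v,\qquad \Delta(z)=1-v^\top b(z)=\frac{\det(z-X)}{\det(z-A)}.$$

The residue theorem gives $\phi_t(v)=\frac1{2\pi i}\oint_{\mathcal C}\psi_t\,\Delta'/\Delta\,dz$. Differentiating in $v$ and integrating by parts in $z$, we obtain

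$$\nabla\phi_t=\frac1{2\pi i}\oint_{\mathcal C}\frac{2k_t\,b}{\Delta}\,dz,\qquad \nabla^2\phi_t=\gamma(A)+\frac1{2\pi i}\oint_{\mathcal C}\frac{4k_t\,bb^\top}{\Delta^2}\,dz, \tag{13}$$

where

$$\gamma(s)=\frac1{2\pi i}\oint_{\mathcal C}\frac{2k_t(z)}{(z-s)\Delta(z)}\,dz .$$

Let $x_j$ be the eigenvalues of $X$, and let $v_j$ be the coordinates of $v$ in an eigenbasis of $X$. Then $1/\Delta(z)=1+\sum_jv_j^2/(z-x_j)$. Taking residues and using (12) gives

$$\gamma(s)=2k_t(s)+2\sum_jv_j^2\,\frac{k_t(s)k_t(x_j)}{k_t(s)k_t(x_j)+t^2}.$$

So $\gamma$ is positive and increasing, while $\gamma/k_t$ is nonincreasing. Write $s=2t\sinh\theta$, so that $k_t(s)=t\exp\theta$. For $s'>s$ we have $s'-s\ge4t\sinh\frac{\theta'-\theta}2$, and therefore

$$\sqrt{\frac{\gamma(s')}{\gamma(s)}}\le\exp\frac{\theta'-\theta}2\le1+\frac{s'-s}{2t}\le1+\frac{d(s,s')}{2t}. \tag{14}$$

For $z\in\mathcal C$, the Chebyshev series of $1/(z-s)$ converges on $[-1,1]$ geometrically, with ratio $1-\Omega(\min(t,1))$ [20, Theorem 8.2]. Replace $1/(z-s)$ by a truncation $p_z(s)$ in $b$, $\Delta$ and $\gamma$. The length of $\mathcal C$, the quantities $|k_t|$, $\|b\|$ and $|1/\Delta|$ on $\mathcal C$, and $1/\min\gamma$ are all bounded by polynomials in $r$ and $1/t$. Degree $\tilde O(1+1/t)$ therefore makes the errors in (13) at most $\zeta/2$. It also makes the resulting polynomial $G$ satisfy $|G-\gamma|\le\gamma/2$. By (14), $\sqrt G$ is $(1/t)$-tempered.

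It remains to put the second Hessian term in the stated form. Apply Lemma 1 to a multiple of $1/\sqrt G$. After scaling, this gives a polynomial $W$ of degree $\tilde O(1+1/t)$ with $\kappa^{-4}\le W^2G\le1$. Truncating the series $W^2\sum_{j\ge0}(1-W^2G)^j$ after logarithmically many terms gives a polynomial $q$ with $|1-qG|$ as small as required.

In the second Hessian term, replace $p_z(A)v$ by $G(A)q(A)p_z(A)v$, at the cost of a further error $\zeta/2$. Let $V$ be a basis of a Krylov space $\mathrm{span}\{v,Av,\dots,A^\ell v\}$ containing every $q(A)p_z(A)v$, with $\ell=\tilde O(1+1/t)$. After taking real parts, the term has the form $UZU^\top$. All these quantities, including $U$, are computed from the vectors $A^jv$ with $j\le\ell+\deg G$. $\square$

We can now carry out a proximal Newton step with the multilevel method.

**Lemma 9.** *Given a feasible $v$, $\tilde O(1+1/t)$ products suffice either to certify that $v$ is a $t^2$-minimizer of $\phi_t+h$, or to decrease $\phi_t+h$ by $\Omega(t^2)$.*

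*Proof.* Put $H=\nabla^2\phi_t(v)$ and

$$l(u)=\langle\nabla\phi_t(v),u\rangle+h(v+u)-h(v),\qquad q(u)=l(u)+\tfrac12\|u\|_H^2 .$$

Let $\tilde l$, $\tilde q$ and $\tilde H=G(A)+UZU^\top$ be the approximations given by Lemma 8. Choose $\zeta$ inverse polynomially small, so that $H/2\preceq\tilde H\preceq2H$ and $|\tilde q-q|\le t^2/1000$ on their domain.

Every $u$ has a $G(A)$-orthogonal decomposition $u=z+Vs$ with $U^\top z=0$. For this decomposition,

$$\|u\|_{\tilde H}^2=z^\top G(A)z+s^\top V^\top\tilde HVs,$$

and the matrix $V^\top\tilde HV$ is known. Define

$$\tilde h(z)=\min_s\big\{\tilde l(z+Vs)+\tfrac12s^\top V^\top\tilde HVs\big\}$$

when $U^\top z=0$, and $\tilde h(z)=+\infty$ otherwise. This is a known closed convex function with $\tilde h(0)\le0$. Minimizing $\tilde q$ is equivalent to minimizing $\frac12z^\top G(A)z+\tilde h(z)$. Lemma 3, started at $z=0$, therefore yields $u$ with $\tilde q(u)\le\frac12\min\tilde q$.

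Suppose that $v$ is not a $t^2$-minimizer. Let $v+u^*$ be optimal, and put $a=\|u^*\|_H$. Lemma 7(b) gives $l(u^*)\le-t(t+a)/6$. With $\theta=t/(6(t+a))$, convexity of $l$ gives $q(\theta u^*)\le-t^2/72$. It follows that $\tilde q(u)\le-t^2/160$. Hence, if the computed value $\tilde q(u)$ exceeds $-t^2/160$, we have the required certificate.

Otherwise $q(u)\le-t^2/200$. Now writing $a=\|u\|_H$, this implies $l(u)\le-t(t+a)/400$. Move to $v+\theta u$, where

$$\theta=\frac t{1600(t+\|u\|_{\tilde H})}=\frac{ct}{t+a},\qquad \frac1{3200}\le c\le\frac1{800}.$$

By Lemma 7(b), the objective decreases by at least $(c/400-c^2)t^2\ge ct^2/800$. $\square$

**Theorem 3.** *Consider all instances with $\|K_0\|\le\lambda$, $nC^2\le R^2$ and penalty $\rho$. For $\varepsilon>0$, put*

$$B=\lambda\min\Big\{\frac{R^2}\varepsilon,\ \sqrt{\frac\rho\varepsilon}\Big\}.$$

*A deterministic algorithm finds $\alpha\in\mathcal Q$ with $f(\alpha)\ge\max_{\mathcal Q}f-\varepsilon$ using $\tilde O(1+B)$ products. The hidden factor is a power of $\log(2+B+R^2/(\rho\lambda))$. If $B$ exceeds an absolute constant, every randomized algorithm with success probability $2/3$ needs $\Omega(B/\log^3B)$ products.*

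*Proof.* The convex function $\|X_+\|_F^2$ has the $2$-Lipschitz gradient $2X_+$. By (11),

$$0\le e^\top\alpha-\tfrac12\alpha^\top Y(K_0)_+Y\alpha+f(0)-f(\alpha)\le\frac{\|\alpha\|^4}{16\rho}. \tag{15}$$

Suppose first that $\rho\ge R^4/\varepsilon$, so that $B=\lambda R^2/\varepsilon$. By (15), it suffices to solve the clipped SVM to normalized accuracy $1/(2B)$. Corollary 1 gives the upper bound.

Otherwise $B=\lambda\sqrt{\rho/\varepsilon}$, and we need a $1/(2B^2)$-minimizer of $\phi_0+h$. Start at a minimizer of $h$, with $t=1+r^2$. The initial gap is $O(t^2)$, since $0\le\phi_t\le r^2k_t(1+r^2)$. Apply Lemma 9 until it gives a certificate, then halve $t$ and repeat.

By Lemma 7(a), each stage starts with gap $O(t^2(1+\log\frac{1+r^2}t))$, so it takes logarithmically many steps. A stage ends with gap at most $t^2(3+2\log\frac{1+r^2}t)$ for $\phi_0+h$. Stop when this is at most $1/(2B^2)$. There are logarithmically many stages, and $1/t=\tilde O(1+B)$ throughout. This proves the upper bound.

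For the lower bound, restrict to instances with $nC^2=\min(R^2,\sqrt{\rho\varepsilon})$. By (15), an $\varepsilon$-maximizer of $f$ solves the clipped SVM to normalized accuracy $2\varepsilon/(\lambda nC^2)=2/B$. Now apply Theorem 2 together with the bound $\Lambda(\delta)=\Omega(\delta^{-2})$ for clipping. $\square$

## 6 Related Work and Complexity Discussion

The algorithms of [4, 12, 23] for the proxy-kernel SVM compute or update an eigendecomposition at every iteration. The bound in [23] is $O(R\sqrt{L/\varepsilon})$ iterations, with $L=\lambda_{\max}(K_0)+R^2/\rho$. This bound deteriorates as $\rho$ decreases. Theorem 3 shows that the optimal number of products moves in the opposite direction, and that it depends on $n$ and $C$ at most logarithmically once $nC^2\ge\sqrt{\rho\varepsilon}$. The flip row of Table 2 also applies to the convex problem solved by the Kreĭn SVM, which is equivalent to spectrum flipping [16, Proposition 3].

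Approximate degree is known to govern the cost of evaluating matrix functions, both in the matrix-vector model [6, 7, 18] and in quantum query models [13]. Lemma 4 and the use of extremal weights in (7) come from the first of these lines of work. Two-point lower bounds also appear for quantum eigenvalue transformations [8, Theorem 73]. Those results concern evaluation and linear systems. Constrained optimization brings in the additional quantity $\Lambda$, and Theorem 1 shows that $D$ and $\Lambda$ together account for the whole cost.

The idea of refreshing operators at different rates is found in mirror-prox sliding [11] and in the multi-timescale method of Zhang and Jaillet [24]. Step 3 of Table 1 is Tseng's correction [21]. What is new here is the multiplicative factorization of Lemma 1 and the weights that balance its levels. Paing and Jacot [17] study unconstrained optimization with an abstract hierarchy of inexact gradients. When gradient accuracy $\delta$ costs $1/\delta$, as it does for clipping, their accelerated bound is of order $\varepsilon^{-5/4}$. Section 5 also draws on proximal Newton methods for self-concordant functions [19] and on Krylov approximation of rank-one updates of matrix functions [1].

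For the SVM, each proximal step in Theorem 1 is a projection onto $\mathcal Q$, which costs $O(n\log n)$ operations [12]. The polynomials depend only on $g$ and $\varepsilon$. Once they are computed, a dense clipped or flipped SVM is trained in $\tilde O(n^2/\varepsilon)$ arithmetic operations. Theorem 3 counts products only: its auxiliary convex quadratic programs do not access $K_0$, and we have not bounded their running time. The lower bounds concern the worst case over $n$. Their instances have large $n$ and small $C=R/\sqrt n$, and for a given $n$ the whole matrix can always be read with $n$ products. We have not optimized the constants and report no experiments.

## 7 Conclusion

Up to logarithmic factors, the matrix-vector complexity of an SVM with a transformed kernel is the approximate degree of $\sqrt g$ plus its relative growth constant. Clipping and flipping square the cost of an ordinary SVM, while transformations with a Lipschitz square root retain Nesterov's rate. The same theory determines the complexity of learning a proxy kernel. Removing the logarithmic gaps and obtaining sharp bounds for a given sample size remain open.
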